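# On lists of generalized inverses for ℓ_p–approximate solutions of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the null space of $A^T$ have dimension $k$. For $k=1$, Miao and Ben-Israel found a single matrix, depending only on $A$ and $p$, that maps each $b$ to a minimizer of $\|Ax-b\|_p$. For $k\ge2$ and $0<\epsilon\le1$ we ask how many matrices must be prepared, in the worst case over $A$, so that for each $b$ one of them comes within a factor $1+\epsilon$ of the minimum. Write this number as $L^{k-1}$. Up to factors that depend only on $p$:

(a) $L$ is $\epsilon^{-1/4}$ for $1<p<3/2$, is $(\epsilon^{-1}\log(2/\epsilon))^{1/4}$ for $p=3/2$, and is $\epsilon^{-(p-1)/(2p-1)}$ for $3/2<p<\infty$, $p\ne2$.

(b) $L$ is $\sqrt{k/\epsilon}$ for $p=1$.

(c) $L$ lies between $\sqrt{k/\epsilon}/\log k$ and $\sqrt{k/\epsilon}$ for $p=\infty$.

**Key words:** Linear equations. $\ell_p$–approximate solutions. Generalized inverses. Piecewise linear maps. Lower bounds.

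## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $1\le p\le\infty$ and $1/p+1/q=1$. An **$\ell_p$–approximate solution** of $Ax=b$ is a minimizer of $\|Ax-b\|_p$. The **corank** of $A$ is $k=\dim N(A^T)$.

Miao and Ben-Israel [11] proved that for $k=1$ such a solution can be chosen linearly in $b$. Their matrix is a convex combination of the **basic inverses** of $A$, the inverses of its maximal nonsingular submatrices padded by zeros. They also showed that linearity can fail for $k=2$ [11, Example 3.2]. We determine how much of their result survives when several matrices and a small error are allowed.

Call $X_1,\dots,X_N\in\mathbb R^{n\times m}$ an **$\epsilon$–list** for $A$ if
$$\min_j\|AX_jb-b\|_p\le(1+\epsilon)\min_x\|Ax-b\|_p\qquad\text{for all } b\in\mathbb R^m. \tag{1.1}$$
Let $N_p(k,\epsilon)$ be the least $N$ such that every real matrix of corank $k$ has an $\epsilon$–list of length at most $N$. Thus $N_p(1,0)=1$ by [11], and $N_2(k,0)=1$. No continuity is required when passing from one $X_j$ to another, so $N_p(k,\epsilon)$ bounds from below the worst-case number of pieces of any piecewise linear solver with this accuracy.

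Lists of length one belong to the theory of projection constants: one matrix always achieves the factor $k^{|1/2-1/p|}$, by Kadec and Snobar [8] and Lewis [9]. Suboptimal piecewise affine solutions of parametric convex programs are built by simplicial interpolation in [4], [10]. Combining such interpolation with the coverings of Arya, da Fonseca and Mount [3] gives the upper bound $(C\sqrt{k/\epsilon})^{k-1}$ in every norm, as we verify in § 5. Approximation from a list of subspaces, rather than by a list of maps, is studied in [12]. We know of no earlier determination of the order of $N_p(k,\epsilon)$.

Throughout, $d=k-1$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, **depend only on $p$**.

**Theorem 1.1** Let $k\ge2$ and $0<\epsilon\le1$.

(a) If $1<p<\infty$ and $p\neq2$, then
$$N_p(k,\epsilon)^{1/d}\asymp\begin{cases}\epsilon^{-1/4}, & p<3/2,\\ \big(\epsilon^{-1}\log(2/\epsilon)\big)^{1/4}, & p=3/2,\\ \epsilon^{-1/(q+1)}, & p>3/2.\end{cases}$$
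(b) $N_1(k,\epsilon)^{1/d}\asymp\sqrt{k/\epsilon}$.

(c) $\sqrt{k/\epsilon}\,/\log k\lesssim N_\infty(k,\epsilon)^{1/d}\lesssim\sqrt{k/\epsilon}$.

So the general upper bound is sharp for $p=1$, while for $1<p<\infty$ the factor $\sqrt k$ disappears and the exponent of $1/\epsilon$ drops. For $k=2$ and $p=4$, the parameters of [11, Example 3.2], the worst-case length is of order $\epsilon^{-3/7}$. The logarithmic gap in (c) is left open.

- In § 2 the problem is restated in terms of residuals.
- § 3 constructs the lists for (a). For $p<2$ they consist of convex combinations of basic inverses, as in [11].
- § 4 gives the matching lower bound.
- § 5 treats $p=1$ and $p=\infty$.

The standard results of convex geometry quoted below by name can be found in [2].

## 2 Residuals

Let $Y$ be an $m\times k$ matrix with range $V=N(A^T)$ and rows $y_i^T$. Every $Y$ of rank $k$ arises in this way. The least residual norm for $b$ is $\|Y^Tb\|_*$, where
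$$\|\xi\|_*=\min\{\|z\|_p:Y^Tz=\xi\}=\max_{\lambda\ne0}\frac{\langle\xi,\lambda\rangle}{\|Y\lambda\|_q}.$$
A **lifting** is an $m\times k$ matrix $T$ with $Y^TT=I$.

**Lemma 2.1** The least length of an $\epsilon$–list for $A$ is the least number of liftings $T_j$ such that $\min_j\|T_j\xi\|_p\le(1+\epsilon)\|\xi\|_*$ for all $\xi$.

**Proof.** Given an $\epsilon$–list, choose $a\in R(A)$ with $AX_ja\ne a$ for every $j$ with $AX_jA\ne A$. This is possible because $R(A)$ is not a finite union of proper subspaces. Replace $b$ by $b+ta$ and let $t\to\infty$. The residuals of those $X_j$ tend to infinity, and all other terms in (1.1) are unchanged. Those $X_j$ can therefore be deleted.

If $AXA=A$, then $I-AX=TY^T$ for a lifting $T$. Conversely, a lifting $T$ arises from $X=A^\dagger(I-TY^T)$. □

Let $\phi(t)=|t|^{q-1}\operatorname{sign}t$. Operations on vectors are componentwise, and we often omit the index in a sum over components.

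**Lemma 2.2** Let $1<p<\infty$. Every $\xi$ with $\|\xi\|_*=1$ equals $Y^T\phi(u)$ for some $u\in V$ with $\|u\|_q=1$. If $u\in V$, $z=\phi(u)$ and $Y^Th=0$, then
$$\|z+h\|_p^p-\|z\|_p^p\asymp\sum h^2(|z|+|h|)^{p-2}.\tag{2.1}$$

**Proof.** The first statement is the optimality condition defining $\|\xi\|_*$. For scalars with $z=\phi(u)$, homogeneity, Taylor's formula and strict convexity give
$$|z+h|^p-|z|^p-puh\asymp h^2(|z|+|h|)^{p-2}.$$
Sum this, using $\langle u,h\rangle=0$. □

For $0<\delta\le1$ define
$$\Omega(\delta)=\begin{cases}\delta^{q+1},&q<3,\\ \delta^4\log(e/\delta),&q=3,\\ \delta^4,&q>3.\end{cases}$$
This function is increasing, $\Omega(1)=1$, and $\Omega(t\delta)\le t^2\Omega(\delta)$ for $t\le1$. Theorem 1.1(a) is equivalent to
$$N_p(k,\Omega(\delta))^{1/d}\asymp1/\delta.\tag{2.2}$$

## 3 Upper bounds for $1<p<\infty$

In this section $1<p<\infty$ and $p\ne2$. Zero rows of $Y$ play no role, and we delete them.

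For a convex body $K=-K$ in $V$, define its **profile** $\sigma$ by letting $\sigma_i>0$ be half the mean of $|w_i|$ over $w\in K$. The next lemma keeps our constants independent of $k$.

**Lemma 3.1** (a) Given $r\ge1$ and weights $c_i\ge0$, the body $K$ can be split into at most $2^{k+1}$ parts such that, for $w,w'$ in the same part,
$$\sum c_i|w_i-w_i'|^r\le (Cr)^r\sum c_i\sigma_i^r.$$
(b) Let $\eta>0$, let $g_i(0)=0$, and let $g_i(t)/t$ be positive and nondecreasing for $t>0$. Then $\{w\in V:\sum g_i(|w_i|)\le\eta\}$ lies in a symmetric convex body whose profile satisfies $\sum g_i(\sigma_i)\le\eta$.

**Proof.** (a) By Borell's lemma, the mean of $|w_i|^r$ over $K$ is at most $(C_0r)^r\sigma_i^r$. Hence
$$K'=\Big\{w\in K:\sum c_i|w_i|^r\le2(C_0r)^r\sum c_i\sigma_i^r\Big\}$$
has at least half the volume of $K$. A maximal family of disjoint translates $x+K'$, $x\in K$, lies in $2K$, so it has at most $2^{k+1}$ members. The corresponding sets $x+2K'$ cover $K$.

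(b) The function $G_i(t)=\int_0^tg_i(s)\,ds/s$ is convex, and $g_i(t/2)\le G_i(t)\le g_i(t)$. Take $K=\{w\in V:\sum G_i(|w_i|)\le\eta\}$ and apply Jensen's inequality. □

For scalars put
$$\Delta(s,t)=|s-t|^4(|s|+|t|)^{q-4}\asymp|s-t|^4(|s|+|s-t|)^{q-4},$$
with $\Delta(0,0)=0$. For vectors put $\Delta(u,v)=\sum\Delta(u_i,v_i)$. Up to constants, this is the fourth power of the distance between the images of $u,v$ under the Mazur map $\ell_q\to\ell_4$. We first partition the dual sphere into sets on which $\Delta$ is small, and then construct liftings for each set.

**Theorem 3.1** For $0<\delta\le1$, the sphere $\{u\in V:\|u\|_q=1\}$ can be split into at most $(C/\delta)^d$ parts, in each of which $\Delta(u,v)\lesssim\Omega(\delta)$.

**Proof.** It suffices to split $B=\{u\in V:\|u\|_q\le2\}$ into $(C/\delta)^k$ parts, in each of which
$$\|u-v\|_q\lesssim\delta,\qquad\Delta(u,v)\lesssim\Omega(\delta).\tag{3.1}$$
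Indeed, a sphere with radius uniformly distributed in $[1,2]$ meets each part with probability $\lesssim\delta$. Some such sphere therefore meets at most $(C/\delta)^d$ parts, and we rescale it.

If $q\ge4$, any partition into sets of diameter $\delta$ satisfies (3.1), by Hölder's inequality. Assume $q<4$.

*Change of density.* By Lewis's theorem [9], there is a probability vector $\mu>0$ such that, after the substitution $u_i\mapsto\mu_i^{-1/q}u_i$, the space $V$ has an $L_2(\mu)$–orthonormal basis $f_1,\dots,f_k$ with $\sum f_j^2\equiv k$. In the rest of this proof norms refer to $\mu$, and $\Delta(u,v)$ becomes $\int\Delta(u_i,v_i)\,d\mu$.

The unit $L_2$ ball of $V$ has profile at most 1. For a standard Gaussian vector $\Gamma$ in $V$,
$$\mathbb E\sup_{u\in B}\langle u,\Gamma\rangle\le2\,\mathbb E\|\Gamma\|_p\lesssim\sqrt k.$$
By Sudakov's inequality, $B$ is covered by $C^k$ unit $L_2$ balls.

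*A first partition.* Let $f$ be the continuous odd function with $f'(t)=t^{q-4}\min(t,\delta)^2$ on $(0,1)$ and $f'=0$ on $(1,\infty)$. Then
$$M:=f(1)\asymp\Omega(\delta)/\delta^2\ge\delta^2.$$
Following the idea of Dudley [7], consider the map $\Phi(u)=u+Pf(u)/M$, where $P$ is the orthogonal projection onto $V$. It moves each point by at most 1 in $L_2$. So $\Phi(B)$ splits into $(C/\delta)^k$ sets of $L_2$ diameter at most $\delta$. Call their preimages in $B$ **cells**.

Put $F(t)=f(t)+Mt$ and $J(s,t)=(s-t)(F(s)-F(t))$. Expanding $\|\Phi(u)-\Phi(v)\|_2^2$ shows that, within a cell,
$$\|u-v\|_2\le\delta,\qquad\int J(u_i,v_i)\,d\mu\le M\delta^2\lesssim\Omega(\delta).\tag{3.2}$$
We have $F'(t)\gtrsim|t|^{q-4}\min(|t|,\delta)^2$ almost everywhere. On a quarter of the segment from $s$ to $t$, the absolute value is comparable to $|s|+|t|$. Hence
$$\Delta(s,t)\lesssim J(s,t)\qquad\text{if }|s-t|\le\delta.\tag{3.3}$$

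*Refinement.* Fix a cell $\mathcal C$ and $u^0\in\mathcal C$. Let $g_i(t)=t^4(|u_i^0|+t)^{q-4}$ for $t\le\delta$, and $g_i(t)=g_i(\delta)t/\delta$ for $t>\delta$. By (3.3) and the monotonicity of $F$,
$$g_i(|t-u_i^0|)\lesssim J(u_i^0,t)\qquad\text{for all }t.$$
By (3.2) and Lemma 3.1(b), $\mathcal C-u^0$ lies in a body whose profile $\sigma'$ satisfies $\int g_i(\sigma_i')\,d\mu\lesssim\Omega(\delta)$. It also lies in the $L_2$ ball of radius $\delta$, whose profile is at most $\delta$.

Put $\sigma=\min(\sigma',\delta)$. Apply Lemma 3.1(a) with $r=10$ and $c_i=\mu_ig_i(\sigma_i)\sigma_i^{-10}$, to the first body on the components where $\sigma_i=\sigma_i'$, and to the second on the others. Apply it once more to the second body with $r=q$ and $c=\mu$. This splits $\mathcal C$ into $C^k$ parts, in each of which
$$\|u-v\|_q\lesssim\delta,\qquad\int g_i(\sigma_i)\theta_i^{10}\,d\mu\lesssim\Omega(\delta),\qquad\theta_i:=|u_i-v_i|/\sigma_i.$$
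It remains to check that
$$\Delta(u_i,v_i)\lesssim J(u_i,v_i)+J(u_i^0,u_i)+g_i(\sigma_i)\theta_i^{10}.$$
Put $w=|u_i-v_i|$ and $R=|u_i|+|v_i|$. If $w\le\delta$, use (3.3). Otherwise $\theta_i>1$ and $R\ge w>\delta\ge\sigma_i$, and there are two cases.

If $|u_i^0|\le3\theta_i^2R$, then
$$\Delta(u_i,v_i)=g_i(\sigma_i)\,\theta_i^4\Big(\frac{|u_i^0|+\sigma_i}{R}\Big)^{4-q}\le64\,g_i(\sigma_i)\theta_i^{10}.$$
If $|u_i^0|>3\theta_i^2R$, the segment from $u_i$ to $u_i^0$ has length at least $2\theta_i^2R$ and contains $[R,2R]$ or its negative. Then
$$J(u_i^0,u_i)\gtrsim\theta_i^2\delta^2R^{q-2}\ge w^2R^{q-2}\ge\Delta(u_i,v_i).\qquad\square$$

**Theorem 3.2** Let $\eta>0$, and let $\mathcal C$ be a subset of the unit $\ell_q$ sphere of $V$ on which $\Delta(u,v)\le\eta$. There are at most $C^k$ liftings such that, for each $u\in\mathcal C$, one of them satisfies $\|TY^T\phi(u)\|_p\le1+C\eta$.

**Proof.** *Choice of weights.* Fix $u^0\in\mathcal C$ and put $g_i(t)=t^4(|u_i^0|+t)^{q-4}$ and $r=\max(4,p,2q)$. By Lemma 3.1(b), $\mathcal C-u^0$ lies in a body whose profile satisfies $\sum g_i(\sigma_i)\lesssim\eta$. With $\alpha=|u^0|+\sigma$ we have
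$$\sum\alpha^{q-r}\sigma^r\le\sum\alpha^{q-4}\sigma^4\lesssim\eta.$$
After splitting into $C^k$ parts, using Lemma 3.1(a), we may assume that within a part
$$\|u-v\|_q\le\tfrac12,\qquad\sum\big(\alpha^{q-4}|u-v|^4+\alpha^{q-r}|u-v|^r\big)\lesssim\eta.$$
Fix a part and a point $v$ in it. Put $a=\max(|v|,\alpha/2)$ and, for $u$ in the part, $t=|u-v|/a$. Then
$$\sum_{a_i>|v_i|}a_i^q\lesssim\eta,\qquad\sum a^q(t^4+t^r)\lesssim\eta.\tag{3.4}$$
For the first estimate, $|v_i|<\alpha_i/2$ forces $\sigma_i$ or $|u_i^0-v_i|$ to exceed $\alpha_i/4$, and $g_i(\alpha_i/4)\asymp\alpha_i^q$. The second follows from the preceding display, together with $\Delta(u,v)\le\eta$ if $q>4$.

Put $D=\operatorname{diag}(a^{q-2})$ and $Q=Y^TDY$. If $p>2$, we first enlarge $a$ to the fixed point of
$$a'\mapsto\Big(\max\big\{a_i,\ (\eta\,y_i^TQ(a')^{-1}y_i/k)^{1/2}\big\}\Big)_i.$$
As in Cohen and Peng [6], this map is a contraction, with ratio $1-q/2$ in the metric $\max_i|\log(a_i'/a_i'')|$. Each enlarged component satisfies $a_i^q=\eta D_iy_i^TQ^{-1}y_i/k$, and these numbers have sum at most $\eta$. So (3.4) persists, and in addition
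$$\eta\,y_i^TQ^{-1}y_i/k\le a_i^2\qquad(p>2).\tag{3.5}$$

*Linearization.* Given $u$, call $i$ **regular** if $a_i=|v_i|$ and $t_i\le1/2$. By (3.4), the other indices satisfy $\sum a^q(1+t)^r\lesssim\eta$. Put
$$z=\phi(u),\qquad\zeta=z-D\big(v+(q-1)(u-v)\big).$$
For regular indices, Taylor's formula gives $|\zeta|\lesssim a^{q-1}t^2$. For the others, $|\zeta|\lesssim a^{q-1}(1+t)^{\max(1,q-1)}$. Hence
$$\sum\zeta^2/D\lesssim\eta,\qquad\text{and }\ \|\zeta\|_p^p\lesssim\eta\ \text{ if }p>2.$$
Let $T_0=DYQ^{-1}$. Then $T_0Y^T$ is the orthogonal projection onto $DV$ for the weights $1/D$. Therefore
$$h(u):=T_0Y^Tz-z=Ds-\zeta,$$
where $s=s(u)\in V$, $\ \sum Ds^2\lesssim\eta$ and $\sum h(u)^2/D\lesssim\eta$.

For regular indices $|z|^{p-2}\asymp1/D$. For the others, the summand in (2.1) is $\lesssim|h|^p\le a^q+h^2/D$ if $p<2$, and is $\lesssim|u|^q+|h|^p$ if $p>2$. So for any $h$ with $Y^Th=0$,
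$$\|z+h\|_p^p-1\lesssim\eta+\sum h^2/D+\begin{cases}0,&p<2,\\ \|h\|_p^p,&p>2.\end{cases}\tag{3.6}$$
If $p<2$, the lifting $T_0$ thus serves the whole part.

*Correction for $p>2$.* Write $v=Y\lambda$ and $\ell(u)=\lambda^TY^T\phi(u)$. Then $\ell(u)=1-\langle u-v,\phi(u)\rangle\in[\tfrac12,1]$. The vectors $s(u)/\ell(u)$ lie in an ellipsoid $\{Y\nu:\nu^TQ\nu\le C\eta\}$. Its profile $\bar\sigma$ satisfies $\sum D\bar\sigma^2\lesssim\eta$ and, by (3.5), $\bar\sigma\lesssim a$. Thus
$$\sum D^p\bar\sigma^p=\sum a^q(\bar\sigma/a)^p\lesssim\sum D\bar\sigma^2\lesssim\eta.$$
By Lemma 3.1(a), a last splitting into $2^{k+1}$ parts gives $\|h(u)/\ell(u)-h(u')/\ell(u')\|_p^p\lesssim\eta$ within each part. Fix $u'$ in such a part. The matrix
$$T=T_0-h(u')\lambda^T/\ell(u')$$
is a lifting, and $TY^Tz-z=h(u)-\ell(u)h(u')/\ell(u')$. Now apply (3.6). □

**Corollary 3.1** $N_p(k,\Omega(\delta))\le(C/\delta)^d$.

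**Proof.** Combine Lemmas 2.1 and 2.2 with Theorems 3.1 and 3.2, replacing $\delta$ by $c\delta$. □

**Remark 3.1** The lifting $T_0$ comes from the weighted least squares inverse $(D^{-1/2}A)^\dagger D^{-1/2}$. For $A\ne0$ this is a convex combination of basic inverses, by Berg's formula [5], [11, (1.14)]. So for $1<p<2$ the optimal order is attained by averaging basic solutions with weights independent of $b$.

## 4 Lower bounds for $1<p<\infty$

The examples are discretizations of a Gaussian system. Let $g$ be a standard Gaussian vector in $\mathbb R^k$, let $\gamma$ be the standard normal density on $\mathbb R$, and put $m_q=\mathbb E|g_1|^q$. A **Gaussian lifting** is a linear map $T:\mathbb R^k\to L_p$ with $\mathbb E[g\,Tx]=m_qx$. The function
$$z_x=|x|^{2-q}\phi(g\cdot x)$$
satisfies $\mathbb E[gz_x]=m_qx$ and $\|z_x\|_p=m_q^{1/p}|x|$. Call $x$ **good** for $T$ if $\|Tx\|_p\le(1+2\epsilon)\|z_x\|_p$.

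**Lemma 4.1** For $1<p\le\infty$ and $0<\epsilon\le1$, there are $N_p(k,\epsilon)$ Gaussian liftings such that every $x\ne0$ is good for one of them.

**Proof.** Partition the probability space into finitely many atoms, with probabilities $\pi_i$ and conditional means $\bar g_i$ of $g$. Take $y_i=\pi_i^{1/q}\bar g_i$. Identify $z\in\mathbb R^m$ with the step function having values $\pi_i^{-1/p}z_i$. This preserves the $p$–norm, and $\mathbb E[gz]=Y^Tz$.

As the partition is refined, $\|Y\lambda\|_q\to m_q^{1/q}$ uniformly for $|\lambda|=1$. For a fine partition, therefore, $\|m_qx\|_*\le(1+\epsilon/3)\|z_x\|_p$ for all $x$. Apply Lemma 2.1. □

For the rest of this section let $1<p<\infty$, $p\ne2$ and $\epsilon=\Omega(\delta)$. We may assume that $\delta$ is smaller than a constant, since otherwise the lower bound in (2.2) is trivial. For $q\le3$ put $\delta_1=\epsilon^{1/(q+1)}$; this equals $\delta$ unless $q=3$.

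Fix a Gaussian lifting $T$ and let
$$G=\{\tau\in\mathbb R^d:|\tau|\le\rho,\ (1,\tau)\text{ is good for }T\},$$
where the constant $\rho\le1/8$ is chosen below. We normalize volume in $\mathbb R^d$ so that the unit ball has volume 1. Our aim is to prove $\operatorname{vol}G\le(C\delta)^d$.

For good $x$ with $|x|\asymp1$, put $h=Tx-z_x$. The proof of (2.1) gives $\mathbb E\,h^2(|z_x|+|h|)^{p-2}\lesssim\epsilon$. Hence, for any $f\in L_q$,
$$|\mathbb Efh|\lesssim\big(\epsilon\,\mathbb Ef^2|g\cdot x|^{q-2}\big)^{1/2}+\begin{cases}\epsilon^{1/p}\|f\|_q,&p<2,\\0,&p>2.\end{cases}\tag{4.1}$$
For $p>2$ this is the Cauchy–Schwarz inequality. For $p<2$, use it where $|h|\le|z_x|$, and use Hölder's inequality elsewhere. Thus $\mathbb Efz_x$ is nearly linear on good vectors.

**Definition 4.1** A compact set $S\subset\mathbb R^d$ is **$\beta$–thin** if:

(i) $|\tau_1-\tau_2|\,|\tau_2-\tau_3|\le\beta$ whenever $\tau_1,\tau_2,\tau_3\in S$ lie on a line in this order;

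(ii) for every $r>0$, two parallel segments of length at least $r$ with endpoints in $S$ lie on lines at distance at most $\beta/r$.

**Lemma 4.2** A compact $S\subset G$ of diameter at most $R$ is $\beta$–thin, where

(a) $\beta=C\delta^2$ if $q>3$;

(b) $\beta=CR^2(\delta_1/R)^{(q+1)/2}$ if $q\le3$ and $R\ge\delta_1$;

(c) $\beta=C\delta^2$ if $q=3$ and $R=2\sqrt\delta$.

**Proof.** We may assume $R\le2\rho$, with equality in (a). We claim that for every $\tau_0$ within distance $R$ of $S$, and all unit vectors $e,e'$, there are an affine function $\ell$ and a function $\kappa\ge1$ such that
$$|\Psi-\ell|\le\beta/4\ \text{ on }S,\qquad\Psi(\tau):=\kappa(\tau)\langle e,\tau-\tau_0\rangle\langle e',\tau-\tau_0\rangle.\tag{4.2}$$

This implies the lemma. For (i), take $\tau_0=\tau_2$ and $e=e'$ along the line, and write $\ell(\tau_2)$ as a convex combination of $\ell(\tau_1)$ and $\ell(\tau_3)$. For (ii), let the segments be $[\tau_1,\tau_1+le']$ and $[\tau_2,\tau_2+l'e']$, on lines at distance $o>0$. Let $\tau_0$ be the projection of $\tau_1$ onto the second line, and write $\tau_1-\tau_0=oe$. Then $\Psi\ge ol$ at $\tau_1+le'$, and $\Psi=0$ at the other three endpoints. The slope of $\ell$ along $e'$ is at least $o-\beta/(2l)$ and at most $\beta/(2l')$. Hence $o\le\beta/r$.

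To prove (4.2), fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$, and let $\psi(y)=\int\chi(t)\phi(t+y)\,dt$. The function $\psi$ is smooth, its derivatives have polynomial growth, and $\psi''(0)\ne0$ because $q\ne2$. Choose $0<\rho_1\le1$ so that $\mathbb E\psi''(rg_1)$ has constant sign and modulus at least $c$ for $0\le r\le\rho_1$. Set $\rho=\rho_1/8$ and $a=4R/\rho_1\le1$.

Let $\xi_0$ be the unit vector along $(1,\tau_0)$. For $\tau\in S$ write
$$x=(1,\tau)=\alpha(\xi_0+y),\qquad y\perp\xi_0.$$
Then $\alpha\asymp1$ and $|y|\le4R=\rho_1a$. The vectors $\nu=(-e\cdot\tau_0,e)$ and $\nu'=(-e'\cdot\tau_0,e')$ are orthogonal to $\xi_0$. With $t=g\cdot\xi_0$, put
$$f_a=a^{2-q}\,\frac{\chi(t/a)}{\gamma(t)}\,\big((g\cdot\nu)(g\cdot\nu')-\nu\cdot\nu'\big).$$
Integrating over $t$, and then using Gaussian integration by parts twice, gives
$$\mathbb Ef_az_x=|x|^{2-q}\alpha^{q-3}\,\mathbb E\psi''(g\cdot y/a)\,\langle e,\tau-\tau_0\rangle\langle e',\tau-\tau_0\rangle.$$
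After multiplication by a constant this has the form $\Psi$, while $\mathbb Ef_aTx$ is affine in $\tau$.

For all real $s$ we have $\int_a^{2a}|t+s|^{q-2}dt\lesssim a(a+|s|)^{q-2}$. It follows that
$$\mathbb Ef_a^2|g\cdot x|^{q-2}\lesssim a^{3-q}.$$
Also $\|f_a\|_q\lesssim a^{2-(q+1)/p}$. Substituting in (4.1) proves (a) and (b).

For (c), let $f$ be the average of the functions $f_{2^ja}$ with $j\ge0$ and $2^ja\le1$. There are $\asymp\log(1/\delta)$ of them, and their supports are disjoint. The expectation $\mathbb Efz_x$ has the same form as before. The right side of (4.1) is now
$$\lesssim\big(\epsilon/\log(1/\delta)\big)^{1/2}+\epsilon^{2/3}\delta^{-1/3}\lesssim\delta^2.\qquad\square$$

We bound the volume of a thin set by counting its differences, as one does for Sidon sets.

**Lemma 4.3** Let $S$ be $\beta$–thin, let $r>0$, and let $\Theta$ be a set of directions of normalized measure $\theta$. The pairs $(\tau,\tau')\in S\times S$ with $r\le|\tau'-\tau|\le6r$ and direction in $\Theta$ have product volume at most
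$$C^d\,\theta\,\beta^{d+1}r^{-2}.\tag{4.3}$$
Consequently $\operatorname{vol}S\le(C\sqrt\beta)^d$.

**Proof.** Fix a direction. By (ii), the lines in this direction that contain such a pair meet the orthogonal hyperplane within a ball of radius $\beta/r$. By (i), every point of $S$ on such a line is within $2\beta/r$ of a member of the pair. So the line meets $S$ in a set of length at most $8\beta/r$.

Use polar coordinates for $\tau'-\tau$, whose Jacobian is at most $(6r)^{d-1}$. This gives (4.3); the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is absorbed in $C^d$. Summing over $r=2^j\sqrt\beta$, $j\ge0$, yields
$$(\operatorname{vol}S)^2\le\beta^{d/2}\operatorname{vol}S+C^d\beta^d.\qquad\square$$

For $q>3$ these two lemmas suffice. For $q\le3$ we also use the singularity of $\phi$ at 0, through a standard rank argument, cf. [1]. Suppose that vectors $\xi_1,\dots,\xi_N\in\mathbb R^k$ and linear functionals $\ell_1,\dots,\ell_N$ make the matrix $(\ell_j(\xi_l))$ differ from the identity by at most $1/4$ in each entry. Then
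$$N\le6^k,\tag{4.4}$$
because in the seminorm $\max_j|\ell_j|$ the vectors are $\frac12$–separated and have length at most $\frac54$.

For $1\le q\le3$, $q\ne2$, the function $\phi$ is not a quadratic polynomial on $[-1,1]$. So there is a bounded $\chi_0$, supported there and orthogonal to $1,t,t^2$, with $\int\chi_0\phi=1$. For a unit vector $\xi$ and $0<a\le1$, put
$$f_\xi=a^{-q}\chi_0(g\cdot\xi/a)/\gamma(g\cdot\xi).$$
If a unit vector $\xi'$ makes the angle $\vartheta$ with $\xi$, and $s=\sin\vartheta/a$, then
$$\mathbb Ef_\xi z_{\xi'}=\int\chi_0(t)\,\mathbb E\phi(t\cos\vartheta+sg_1)\,dt.$$
For $s\ge1$, expand the smooth function $y\mapsto\mathbb E\phi(y+g_1)$ to second order. The integral is then seen to be $O(s^{q-4})$. Thus, for a constant $L_0$,
$$\mathbb Ef_\xi z_\xi=1,\qquad|\mathbb Ef_\xi z_{\xi'}|\le\tfrac18\quad\text{if }\sin\vartheta\ge L_0a.\tag{4.5}$$

**Lemma 4.4** Let $q\le3$, $\alpha=(q-1)/8$ and $\delta_1\le R\le1$. The part of $G$ in any ball of radius $R$ is covered by $(C(R/\delta_1)^\alpha)^d$ balls of radius $\delta_1$.

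**Proof.** Choose $\lambda\in(0,1)$ with $\lambda^{-\alpha}=36$. Take a $\lambda R$–separated subset of this part of $G$, and let $\xi_j$ be the corresponding unit vectors. Their angles satisfy $\sin\vartheta\asymp|\tau-\tau'|$ and $\cos\vartheta\ge1/2$. So the separation required in (4.5) holds with $a=c\lambda R$. Direct integration gives
$$\mathbb Ef_{\xi_j}^2|g\cdot\xi_l|^{q-2}\lesssim a^{-q-1}(R/a),\qquad\|f_{\xi_j}\|_q\lesssim a^{-(q+1)/p}.$$
If $R\ge C_1\delta_1$ with $C_1$ large, (4.1) bounds $|\mathbb Ef_{\xi_j}(T\xi_l-z_{\xi_l})|$ by $1/8$. Apply (4.4) to $\ell_j(x)=\mathbb Ef_{\xi_j}Tx$. The subset has at most $6^k\le\lambda^{-\alpha d}$ points, so this many balls of radius $\lambda R$ cover the part.

Iterate until the radius is below $C_1\delta_1$. Then cover each remaining ball by $C^d$ balls of radius $\delta_1$. □

**Theorem 4.1** $N_p(k,\Omega(\delta))\ge(c/\delta)^d$.

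**Proof.** By Lemma 4.1, the sets $G$ of $N_p(k,\epsilon)$ liftings cover the ball of radius $\rho$. So it suffices to prove $\operatorname{vol}G\le(C\delta)^d$. For $q>3$ this follows from Lemmas 4.2(a) and 4.3.

Let $q\le3$. Among the balls of radius $\delta_1$, choose one, with center $\tau_*$, whose intersection $S_1$ with $G$ has the largest volume. For $R\ge5\delta_1$ put $\Lambda=R/\delta_1$, and consider
$$G_R=\{\tau\in G:R\le|\tau-\tau_*|\le2R\}.$$
Let $S_2$ be the intersection of $G_R$ with a ball of radius $\delta_1$. By Lemma 4.2(b), $S_1\cup S_2$ is $\beta$–thin with $\beta\lesssim R\delta_1\Lambda^{-(q-1)/2}$. Pairs in $S_1\times S_2$ have distance in $[R/2,3R]$, and their directions lie in a set of normalized measure at most $(C/\Lambda)^{d-1}$. By (4.3),
$$(\operatorname{vol}S_2)^2\le\operatorname{vol}S_1\operatorname{vol}S_2\le\big(C\delta_1^2\Lambda^{-(q-1)/2}\big)^d.$$
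Lemma 4.4 now gives
$$\operatorname{vol}G_R\le\big(C\delta_1\Lambda^{-(q-1)/8}\big)^d.\tag{4.6}$$

If $q<3$, sum (4.6) over $R=5\cdot2^j\delta$, $j\ge0$, and add the volume of the ball of radius $5\delta$ about $\tau_*$.

If $q=3$, sum over $R=2^j\sqrt\delta$. The sum is at most $(C\delta)^d$, since $\delta_1(\delta_1/\sqrt\delta)^{1/4}\lesssim\delta$. The rest of $G$ lies in a ball of radius $\sqrt\delta$, and has volume at most $(C\delta)^d$ by Lemmas 4.2(c) and 4.3. □

Corollary 3.1 and Theorem 4.1 prove (2.2), and hence Theorem 1.1(a).

## 5 The cases $p=1$ and $p=\infty$

We use the following theorem of Arya, da Fonseca and Mount [3]. For $0<\epsilon\le1$, a convex body $K=-K$ in $\mathbb R^k$ can be covered by at most $C^k\epsilon^{-d/2}$ convex bodies $x+M$, with $M=-M$ and $x+2M\subset(1+\epsilon)K$. Here $C$ is absolute.

**Theorem 5.1** For $1\le p\le\infty$, $k\ge2$ and $0<\epsilon\le1$, we have $N_p(k,\epsilon)\le(C\sqrt{k/\epsilon})^d$.

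**Proof.** Cover the unit ball $K$ of $\|\cdot\|_*$ as above, and consider one body $x+M$. Choose coordinates in which the smallest ellipsoid containing $M$ is the unit ball. John's theorem gives $v_i\in M$ and $c_i>0$ with $\sum c_iv_iv_i^T=I$ and $\sum c_i=k$. By the Cauchy–Binet formula, some $k$ of the $v_i$ have squared determinant at least $k!/k^k$. They span a cross-polytope $O\subset M$ with
$$\operatorname{vol}M/\operatorname{vol}O\le(C\sqrt k)^k.$$
By a packing argument, $x+M$ is covered by $(C\sqrt k)^k$ translates $x'+O$ with $x'\in x+M$. Each translate lies in $(1+\epsilon)K$ and has $2^k$ facets.

For each facet whose $k$ vertices are linearly independent, take the lifting that maps these vertices to preimages of least norm. Its $p$–norm on the facet is at most $1+\epsilon$.

If $\|\xi\|_*=1$ and $\xi\in x'+O$, the ray through $\xi$ leaves $x'+O$ at a point $t\xi$, $t\ge1$. It does so through a facet whose hyperplane misses the origin. The lifting of that facet satisfies $\|T\xi\|_p\le1+\epsilon$. □

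For the lower bounds we estimate the area of the set of good unit vectors. In a cap with center $\xi_0$ we use the coordinate
$$\tau=\xi/\langle\xi,\xi_0\rangle-\xi_0\in\xi_0^\perp,$$
which does not decrease area. The whole sphere has area at least the volume of the unit ball of $\mathbb R^d$.

**Theorem 5.2** For $k\ge2$ and $0<\epsilon\le1$, we have $N_1(k,\epsilon)\ge(c\sqrt{k/\epsilon})^d$.

**Proof.** Let the $y_i$ be unit vectors, dense enough that $\|\xi\|_*\le(1+\epsilon)|\xi|$. Fix a lifting $T$, and call a unit vector $\xi$ good if $z=T\xi$ satisfies $\|z\|_1\le1+3\epsilon$. By Lemma 2.1, the good sets of $N_1(k,\epsilon)$ liftings cover the sphere. For good $\xi$,
$$\sum|z_i|\,|(\operatorname{sign}z_i)y_i-\xi|^2=2\|z\|_1-2\le6\epsilon.\tag{5.1}$$
So all but $1/4$ of the mass of $z$ lies on indices with $|(\operatorname{sign}z_i)y_i-\xi|\le5\sqrt\epsilon$. Good vectors more than $10\sqrt\epsilon$ apart therefore have images at $\ell_1$ distance at least $1/2$. These images lie in a $k$–dimensional ball of radius 4. Hence the good set is covered by $C^d$ caps of angular radius $\sqrt\epsilon/2$ with good centers.

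Fix such a cap, and let $y_i'$ be the projection of $y_i$ onto $\xi_0^\perp$. By (5.1) and the Cauchy–Schwarz inequality, $\sum|y_i'||(T\xi)_i|\lesssim\sqrt\epsilon$ for every good $\xi$ in the cap, including $\xi_0$. Write $(Tw)_i=t_i\cdot w$ for $w\in\xi_0^\perp$, with $t_i\in\xi_0^\perp$. Then $\sum y_i't_i^T=I$ on $\xi_0^\perp$, and the good $\tau$ lie in the convex body
$$W=\Big\{w\in\xi_0^\perp:\sum|y_i'||t_i\cdot w|\le C\sqrt\epsilon\Big\}.$$
Let $\Sigma$ be the covariance matrix of $W$. By Borell's lemma, $|\Sigma^{1/2}t_i|$ is at most a constant times the mean of $|t_i\cdot w|$ over $W$. Therefore
$$\operatorname{tr}\Sigma^{1/2}=\sum y_i'\cdot\Sigma^{1/2}t_i\lesssim\sqrt\epsilon.$$
Among convex bodies with a given covariance matrix, ellipsoids have the largest volume. So
$$\operatorname{vol}W\le(d+2)^{d/2}\det\Sigma^{1/2}\le(C\sqrt{\epsilon/k})^d.\qquad\square$$

**Theorem 5.3** For $k\ge2$ and $0<\epsilon\le1$, we have $N_\infty(k,\epsilon)\ge(c\sqrt{k/\epsilon}/\log k)^d$.

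**Proof.** Use Lemma 4.1, and fix a Gaussian lifting $T$. For a good unit vector $\xi$, the function $\omega=1+2\epsilon-z_\xi T\xi$ satisfies
$$0\le\omega\le6,\qquad\mathbb E|g\cdot\xi|\,\omega=2\epsilon m_1.$$
Splitting at $|g\cdot\xi|=\sqrt\epsilon$ gives $\mathbb E|T\xi-z_\xi|\lesssim\sqrt\epsilon$. Since $\|f_\xi\|_\infty\lesssim1/a$, we can use (4.4) and (4.5) with $a=C\sqrt\epsilon$. It follows that the good unit vectors are covered by $C^d$ caps of angular radius $\sqrt\epsilon/2$. If $C\sqrt\epsilon>1$, this conclusion is trivial.

In one cap, let $K$ be the convex hull of the good $\tau$. Then $\|T(\xi_0+\tau)\|_\infty\le1+4\epsilon$ on $K$. We may assume $\operatorname{vol}K>0$. Averaging over $\tau_0\in K$ gives a point for which
$$W=(K-\tau_0)\cap(\tau_0-K)$$
has $\operatorname{vol}W\ge2^{-d}\operatorname{vol}K$.

Put $t=g\cdot\xi_0$ and $\omega_0=1+4\epsilon-|T(\xi_0+\tau_0)|$. Then
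$$0\le\omega_0\le5,\qquad\mathbb E|t|\omega_0\le4\epsilon m_1,\qquad|Tw|\le\omega_0\|w\|_W\quad(w\in\xi_0^\perp).$$
Let $g'$ be the projection of $g$ onto $\xi_0^\perp$. By the $\ell$–position estimate of Figiel, Tomczak-Jaegermann and Pisier, combined with Urysohn's inequality, there is a positive definite $M$ of determinant 1 such that $Z=\|Mg'\|_W$ satisfies
$$l:=(\mathbb EZ^2)^{1/2}\lesssim\sqrt d\,\log(2d)\,(\operatorname{vol}W)^{-1/d}.$$
Write $Tw=U\cdot w$ with $U=U(g)\in\xi_0^\perp$, so that $\mathbb E\,g'U^T=m_1I$. Split according to whether $|t|\le\sqrt\epsilon Z/l$, and use the independence of $t$ and $Z$. This gives
$$m_1d\le m_1\operatorname{tr}M=\mathbb E\,U\cdot Mg'\le\mathbb E\,\omega_0Z\le5\sqrt\epsilon\,\frac{\mathbb EZ^2}{l}+\frac{l}{\sqrt\epsilon}\,\mathbb E|t|\omega_0\lesssim\sqrt\epsilon\,l.$$
Hence $(\operatorname{vol}K)^{1/d}\lesssim\sqrt{\epsilon/k}\,\log k$. □

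Theorems 5.1–5.3 prove parts (b) and (c) of Theorem 1.1.
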